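# On the Smallest Noise Threshold of Minimum $l_1$ Norm Estimators when the Noise Dictionary is not Adapted to the Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum $l_1$ norm estimator of Barone and Lari appends a noise dictionary with $N$ columns to an $n\times p$ design matrix. For an orthonormal design and a dictionary matched to it, they showed that it beats least squares when $\sigma^2>\|\xi\|_2^2/p$. We determine how far this threshold can be lowered by a dictionary, possibly random, that must serve all orthonormal designs. The noise is white and Gaussian, $p\ge3$, and $n$ is at least a large constant times $p+\ln(eN/n)$. For large $N/n$, the best threshold is
$$\frac{\|\xi\|_2^2}{p\,(\ln\ln(N/n)+O(1))},$$
and the best worst-case ratio between the two mean square errors is $1+\Theta(1/\ln(N/n))$. The lower bounds hold for every dictionary. They are attained by Gaussian dictionaries, with the error averaged over the draw. A lower bound for ill-conditioned designs is also given.

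## Introduction

Least squares estimates can often be improved by accepting some bias, and it is useful to know how much a given family of biased estimators can achieve. Consider the real model
$$d=V\xi+\epsilon,\qquad V\in\mathbb R^{n\times p},\quad \operatorname{rank}(V)=p,\quad \epsilon\sim N(0,\sigma^2I_n).$$
The least squares estimator $\xi_{LS}=V^+d$ has mean square error $MSE_{LS}=\sigma^2\operatorname{tr}(V'V)^{-1}$. Barone and Lari [1] represent the noise in a dictionary $V_e\in\mathbb R^{n\times N}$ of rank $n$, where $N=m-p$ in their notation, and define
$$(\xi_D,\hat\eta)\in\operatorname{argmin}\{\|\zeta\|_1+\|\eta\|_1:\ V\zeta+V_e\eta=d\}.\tag{1}$$
They seek conditions under which $MSE_D=E\|\xi_D-\xi\|_2^2$ is smaller than $MSE_{LS}$. When $V=[e_1,\dots,e_p]$, $V_e=I_n$ and ties are broken at random, their condition is $\sigma^2>\|\xi\|_2^2/p$.

In that example the dictionary is matched to the design. Their motivation, however, is to choose $V_e$ from information about the noise alone. Their experiments use a fixed redundant Fourier dictionary, even when $V$ has to be estimated. This raises the question of how much can be gained by adding columns to a dictionary that is not adapted to $V$.

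We allow $V_e$ to be deterministic, or random and independent of $\epsilon$, in which case $MSE_D$ includes the average over $V_e$. Its law is fixed before $V$ and $\xi$ are chosen. Throughout, we put $L=\ln(eN/n)$ and assume
$$p\ge3,\qquad n\ge C_0(p+L),\tag{2}$$
where $C_0$ is a sufficiently large absolute constant. The letters $c,C$ denote positive absolute constants that may change from line to line. For designs with $V'V=I_p$ we prove the following.

* For every dictionary there are $V$ and $\xi$ with $\|\xi\|_2^2=p\sigma^2(\ln L+C)$ and $MSE_D\ge(1+c/L)MSE_{LS}$.
* If $N\ge C_0n$, a scaled Gaussian dictionary gives $MSE_D<MSE_{LS}$ for every $V$ whenever $\|\xi\|_2^2\le p\sigma^2(\ln L-C)$. A second, conditioned Gaussian dictionary gives $MSE_D\le(1+C/L)MSE_{LS}$ for all $V$, $\xi$ and $\sigma$.

Thus, in the range (2), dividing the threshold of [1] by a large factor takes a redundancy $N/n$ that is doubly exponential in that factor. Since the lower bounds concern Gaussian noise, they also limit any result that assumes only finite second moments.

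The closest earlier results concern particular dictionaries. A very small multiple of $I_n$ leads to least absolute deviations, whose classical Gaussian efficiency is $2/\pi$ [2]. For a Gaussian matrix, minimum $l_1$ norm interpolation has prediction error asymptotic to $\sigma^2/\ln(N/n)$ in a range of growing $N/n$. This was proved by Wang, Donhauser and Yang [3], and refined by Kur and Pathak [4] using Fleury's description of the facets of Gaussian polytopes [5]. Our upper bound follows the geometric viewpoint of [4], [5]. Those arguments use the distribution of the matrix, whereas our lower bound assumes nothing about it beyond its size and rank. The related problem of how many vertices are needed to approximate a Euclidean ball is studied in [6].

Section I describes the distribution of the estimator. Section II derives necessary conditions for it to beat least squares. Section III shows that Gaussian dictionaries attain them. We write $|\cdot|$ for the Euclidean norm and $\varphi$ for the standard Gaussian density. By homogeneity of (1), we take $\sigma=1$ in all proofs.

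## I. Explicit form of the distribution of the estimator

Fix $V_e$, and let $K$ be the convex hull of its columns and their negatives. If $\|\cdot\|_K$ is the norm with unit ball $K$, then $\xi_D$ minimizes $\|\zeta\|_1+\|d-V\zeta\|_K$. Put
$$r=d-V\xi_D,\qquad h=V(\xi_D-\xi),\qquad\text{so that}\quad\epsilon=r+h.$$

Triangulate the boundary of $K$ without adding vertices. A *pattern* is a pair $(W,s)$ in which the $k$ columns of $W$ are the vertices of a simplex of the triangulation, $s\in\{-1,0,1\}^p$ has support $J$, and $k+|J|=n$. Let $D=\det[W\,|\,V_J]$. When $D\neq0$, define $y$ by
$$W'y=\mathbf 1,\qquad V_J'y=s_J.\tag{3}$$
The pattern is *feasible* if
$$\|V_e'y\|_\infty\le1,\qquad\|V'y\|_\infty\le1.\tag{4}$$
For a positive definite $\Gamma$, let $\mathcal V_\Gamma=\{V:V'V=\Gamma\}$, with its uniform (rotation invariant) probability.

**Lemma 1.** *For almost all $V\in\mathcal V_\Gamma$ and almost all $d$, the estimate $\xi_D$ is unique. Exactly one feasible pattern admits a representation $d=V\zeta+Wx$ with $\operatorname{sign}\zeta=s$ and $x>0$, and then $\zeta=\xi_D$. Given $V$, the density of $((\xi_D)_J,x)$ on each feasible pattern is*
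$$|D|\,\varphi(Wx+h).\tag{5}$$

*Proof.* We may assume that $d$ is outside the range of $V$. For any $\zeta$, the residual then equals $Wx$, $x>0$, for a unique simplex, and the columns of $W$ are linearly independent. The subdifferential of $\|\cdot\|_K$ at this point is $\{y:\|V_e'y\|_\infty\le1,\ W'y=\mathbf 1\}$. So $\zeta$ is optimal if and only if (3) and (4) have a solution with $s=\operatorname{sign}\zeta$.

If $k+|J|<n$, then $d$ lies in one of finitely many proper subspaces, a null event.

If $k+|J|\ge n$, choose $V\in\mathcal V_\Gamma$ so that $n-k$ columns of $V_J$ span $(\operatorname{range}W)^\perp$. Together with $W$, these columns determine $y$, and $y$ has a nonzero component in $\operatorname{range}W$. Any further column $v_j$ also has a nonzero component there. An orthogonal transformation of $\operatorname{range}W$, applied to $V$, therefore makes $v_j'y\ne s_j$.

A polynomial that is not identically zero on the connected analytic manifold $\mathcal V_\Gamma$ vanishes only on a null set. Apply this to the relevant determinants. For almost all $V$, it follows that $D\ne0$ when $k+|J|=n$, and that (3) is inconsistent when $k+|J|>n$.

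Hence every minimizer comes from a feasible pattern, and each pattern gives at most one. A finite nonempty convex set is a single point. Formula (5) is a linear change of variables. $\square$

**Proposition 1.** *Let $V$ be uniform on $\mathcal V_\Gamma$, and let $H=\{y,h\}^\perp$. Condition on the pattern and on $\xi_D,x,y,V'y,h$. Then $V$ is distributed as $OV_0$, where $V_0$ is fixed and $O$ is a rotation of $H$, extended by the identity on $H^\perp$. The density of $O$ with respect to Haar measure is proportional to $\det[W\,|\,O(V_0)_J]^2$.*

*Proof.* Fix the pattern, $\xi_D$ and $x$, and suppose $J\neq\emptyset$. Let $Z$ be an orthonormal basis of $(\operatorname{range}W)^\perp$. Differentiating (3) gives
$$(V_J'Z)\,Z'dy=-(dV_J)'y.$$
The normal Jacobian of $V\mapsto y$ is thus $\mathcal J/|\det V_J'Z|$, where $\mathcal J$ is the normal Jacobian of $V\mapsto V_J'y$ for fixed $y$. The denominator is a constant multiple of $|D|$.

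The factor $\mathcal J$ is invariant under rotations fixing $y$, and it is positive when $y\notin\operatorname{range}V$. This holds almost surely, because $y$ is a nonzero vector of a fixed subspace of dimension $|J|+1\le n-p$.

By (5) and the coarea formula, the density of $V$ on the fibre $\{V_J'y=s_J\}$ is proportional to
$$D^2\,\varphi(Wx+h)\,\mathcal J^{-1}\,1_{\{\text{feasible}\}}.$$
If $J=\emptyset$, then $y$ and $D$ are constant and the same formula holds with $\mathcal J=1$. The last two factors and the measure on the fibre are invariant under rotations fixing $y$. Once $V'y$ and $h$ are given, $\varphi(Wx+h)$ is constant and the admissible designs form one orbit of the rotations of $H$. Only $D^2$ varies on this orbit. $\square$

## II. Necessary conditions on $\xi$, $N$ and $\sigma^2$

We first show that $r$ has a substantial component in $H$. Proposition 1 will then transfer part of it to the estimate. For a matrix $W$ with columns $w_i$ and a vector $x$, put
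$$M=\sum_ix_i^2w_iw_i',\qquad R=(I+M)^{-1},\qquad Q=MR.$$

The next lemma is a Hardy-type inequality. Its proof combines a second order Stein identity (compare [7]) with the kind of Frobenius norm estimate used for the logarithmic barrier in [8].

**Lemma 2.** *Let $W$ have independent columns, and let $x$ have density proportional to $e^{-\Phi(x)}$ on the positive orthant, where $\Phi(x)=|Wx+h|^2/2$ and $h$ is fixed. Then $\operatorname{cov}[Wx]\succeq\frac14E[Q]$.*

*Proof.* Fix a vector $a$, and set
$$F_i(x)=x_i^2\,w_i'Ra,\qquad S=F'\nabla\Phi-\operatorname{div}F.$$
Then $WF=Qa$. Write $\nabla F$ for the Jacobian matrix. The $i$-th components of $F$ and of $(\nabla F)F$ vanish at $x_i=0$, and all derivatives grow at most polynomially. Integration by parts therefore has no boundary terms, and gives
$$E[S]=0,\qquad E[S\,a'Wx]=E[a'Qa],$$
$$E[S^2]=E[F'\nabla S]=E\big[|WF|^2+\operatorname{tr}\big((\nabla F)^2\big)\big].$$
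The last step uses $\operatorname{div}((\nabla F)F)=\operatorname{tr}((\nabla F)^2)+F'\nabla\operatorname{div}F$.

Let $X=\operatorname{diag}(x)$, $\Lambda=XW'RWX$ and $f=XW'Ra$. From $\partial_jR=-2x_jRw_jw_j'R$ we obtain
$$\nabla F=2X(I-\Lambda)\operatorname{diag}(f)X^{-1}.$$
Since $0\preceq\Lambda\preceq I$, we have $\operatorname{tr}((\nabla F)^2)\le4|f|^2=4a'Q(I-Q)a$. Hence $E[S^2]\le4E[a'Qa]$. The Cauchy–Schwarz inequality now gives $\operatorname{var}[a'Wx]\ge\frac14E[a'Qa]$. $\square$

If $\operatorname{tr}Q$ were small, white noise would have a very sparse approximation in the dictionary. We show this by determinantal sampling, as used for column subset selection in [9].

**Lemma 3.** *Fix $V_e$ and an orthogonal projection $P$ of rank at least $n/2$. Suppose $P\epsilon=PWx$, where $\epsilon\sim N(0,I_n)$, the matrix $W$ consists of at most $n$ signed columns of $V_e$, and $W,x$ may depend on $\epsilon$. Then*
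$$E[\operatorname{tr}Q]\ge\frac n{128\ln(48N/n)}\ge\frac n{512L}.$$

*Proof.* For a set $T$ of columns, let $P_T$ project onto the span of their images under $P$. Put $\tau=4\ln(48N/n)$ and
$$\Psi=\min_T\{|P\epsilon|^2-|P_T\epsilon|^2+\tau|T|\}.$$
Since $Ee^{|P_T\epsilon|^2/4}\le2^{|T|/2}$, Jensen's inequality gives
$$E[\Psi]\ge\frac n2-4\ln\sum_T\big(\sqrt2e^{-\tau/4}\big)^{|T|}\ge\frac n2-4\sqrt2Ne^{-\tau/4}\ge\frac{3n}8.$$

Now fix $\epsilon$, and let $B=\sqrt8\,PW\operatorname{diag}(x)$ and $g=P\epsilon=B\mathbf 1/\sqrt8$. Draw a set $T$ of columns of $B$ with probability $\det(B_T'B_T)/\det(I+BB')$. Expanding $\det(I+tBB')$ and $\det(I+BB'+gg')$ in Gram determinants shows that
$$E_T|T|=\operatorname{tr}\big(BB'(I+BB')^{-1}\big),\qquad E_T|g-P_Tg|^2=g'(I+BB')^{-1}g.$$
The first quantity is at most $8\operatorname{tr}Q$, because the ordered eigenvalues of $BB'=8PMP$ are at most eight times those of $M$. The second is at most $|\mathbf 1|^2/8\le n/8$. Thus $\Psi\le n/8+8\tau\operatorname{tr}Q$, and the claim follows by taking expectations. $\square$

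**Lemma 4.** *Let $O$ be distributed as in Proposition 1. For all $a,b\in H$ and $\alpha\in\mathbb R$,*
$$E[(\alpha+a'Ob)^2]\ge c\,|a|^2|b|^2/n.$$

*Proof.* Assume $|a|=|b|=1$ and let $\ell=\dim H$. Write $Ob=a\cos\vartheta+e\sin\vartheta$, with $e\perp a$ a unit vector and $0<\vartheta<\pi$. Factor $O=O_\vartheta O_1$, where $O_\vartheta$ rotates the plane of $a,e$ by $\vartheta$ and $O_1b=a$. Under Haar measure, $t=\cos\vartheta$ is independent of $(e,O_1)$ and has density proportional to $\omega(t)=(1-t^2)^{(\ell-3)/2}$.

The eigenvalues of any exterior power of $O_\vartheta$ belong to $\{1,e^{\pm i\vartheta}\}$. Given $(e,O_1)$, the determinant is therefore a linear combination $f(t)$ of $1$, $t$ and $\sqrt{1-t^2}$. The conditional density of $t$ is proportional to $f^2\omega$.

For all such $f$ and all $0<\delta\le1$,
$$\max_{|t|\le\delta}f(t)^2\le\frac C\delta\int_{-\delta}^{\delta}f^2.$$
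This follows by compactness. After setting $t=\delta v$, the functions $1$, $v$ and $v^2/(1+\sqrt{1-\delta^2v^2})$ form a basis that depends continuously on $\delta\in[0,1]$.

Given $t_0$, take $\delta=\max(|t_0|,\ell^{-1/2})$. Then $\omega\ge\omega(t_0)/2$ on $[-\delta,\delta]$, so the density at $t_0$ is at most $C\sqrt n$. A variable whose density has this bound has variance at least $c/n$. $\square$

We can now treat designs with arbitrary conditioning. Let $\nu_1\le\dots\le\nu_p$ be the eigenvalues of $\Gamma^{-1}$, so that $MSE_{LS}=\sigma^2\sum_j\nu_j$.

**Proposition 2.** *Assume (2), and fix any law of $V_e$. If $V$ is uniform on $\mathcal V_\Gamma$ and independent of $(V_e,\epsilon)$, then for every $\xi$*
$$E|\xi_D-\xi_{LS}|^2\ge\frac{c\,\sigma^2}L\sum_{j=1}^{p-2}\nu_j.\tag{6}$$
*Moreover, the supremum of $MSE_D-MSE_{LS}$ over $V\in\mathcal V_\Gamma$ and $\xi\in\mathbb R^p$ is at least the right side of (6).*

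*Proof.* For (6) we may condition on $V_e$. Given $V$, the pattern and $\xi_D$, the space $H$ is fixed, and by (5) Lemma 2 applies to $r=Wx$. Given $V$, Lemma 3 applies with $P$ the projection onto $(\operatorname{range}V)^\perp$. Since $Q\preceq I$ and $H$ has codimension at most two,
$$E|P_Hr|^2\ge\tfrac14\big(E[\operatorname{tr}Q]-2\big)\ge cn/L.\tag{7}$$

Let $a_j$ be orthonormal eigenvectors of $\Gamma^{-1}$ and put $q_j=\sqrt{\nu_j}\,Va_j$. The $q_j$ are orthonormal, and
$$|\xi_D-\xi_{LS}|^2=|V^+r|^2=\sum_j\nu_j(q_j'r)^2.$$
Under the conditioning of Proposition 1, $r$ is fixed and $O$ rotates the $q_j$. By Lemma 4, the conditional mean of this sum is at least
$$\frac cn\,|P_Hr|^2\sum_j\nu_j|P_Hq_j|^2.$$
The numbers $|P_Hq_j|^2$ lie in $[0,1]$ and add up to at least $p-2$. Together with (7), this proves (6).

For the last claim, draw $\xi$ from $N(0,t\Gamma^{-1})$. The posterior mean is $\frac t{1+t}\xi_{LS}$, so the average of $MSE_D$ equals
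$$\tfrac t{1+t}MSE_{LS}+E\big|\xi_D-\tfrac t{1+t}\xi_{LS}\big|^2.$$
Since $E|\xi_{LS}/(1+t)|^2=MSE_{LS}/(1+t)$, the claim follows from (6) as $t\to\infty$. $\square$

From now on $V$ has orthonormal columns $v_j$. Put $z=\xi_{LS}=V'd$ and $\Delta=z-\xi_D=V'r$. The next lemma is Stein's risk formula [10] for soft thresholding, here with random thresholds.

**Lemma 5.** *Suppose $\xi_D$ is almost surely unique and $\sigma=1$. There are $\alpha_j\le\beta_j$, possibly infinite and depending only on $V$, $V_e$ and $d-z_jv_j$, such that $\Delta_j=\min(\beta_j,\max(\alpha_j,z_j))$ almost surely. Consequently,*
$$MSE_D-p=\sum_{j=1}^p\big(E[\Delta_j^2]-2\Pr(\alpha_j\le z_j\le\beta_j)\big).\tag{8}$$

*Proof.* Minimize the objective over all coordinates except the $j$-th. Then $\Delta_j$ minimizes $|z_j-\delta|+\psi(\delta)$, where $\psi$ is convex, coercive, and depends only on the stated variables. Let $[\alpha_j,\beta_j]$ be the interval on which $\psi$ has a subgradient in $[-1,1]$. The point of this interval nearest to $z_j$ satisfies the optimality condition. Finally, $z_j\sim N(\xi_j,1)$ is independent of the interval, and Gaussian integration by parts gives (8). $\square$

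**Theorem 1.** *Assume (2), and let $\theta>0$ satisfy $\theta^2\ge\ln L+C$. For every law of $V_e$ there are a design with $V'V=I_p$ and a vector $\xi$ with $|\xi|^2=p\sigma^2\theta^2$ such that*
$$MSE_D\ge(1+c/L)\,MSE_{LS}.$$

*Proof.* Draw $V$ uniformly, and draw the $\xi_j$ independently and uniformly from $\{-\theta,\theta\}$. Then $z_j$ is still independent of $(\alpha_j,\beta_j)$, and has the symmetric density $\varphi(t)e^{-\theta^2/2}\cosh(\theta t)$.

Condition on the interval, and put $w=\max(\beta_j,-\alpha_j)\ge0$ and $q=E[\min(|z_j|,w)^2]$. The interval lies in $[-w,w]$. On at least one half-line $|\Delta_j|\ge\min(|z_j|,w)$, so $E[\Delta_j^2]\ge q/2$. We claim that
$$2\Pr(|z_j|\le w)\le q/4+13e^{-\theta^2}.\tag{9}$$

If $w\le1/\theta$, then $q\ge w^2/2$, and the left side is at most
$$2.5\,we^{-\theta^2/2}\le w^2/8+13e^{-\theta^2}.$$
If $w>1/\theta$, then $q\ge1/(2\theta^2)$, and Markov's inequality bounds the left side by $2\Pr(|z_j|\le4)+q/8$. This is at most $q/4$ once $\theta$ exceeds an absolute constant. So (9) holds.

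By (8), (9) and (6), the average of $MSE_D-p$ is at least
$$\tfrac12E|\Delta|^2-13pe^{-\theta^2}\ge\frac{c(p-2)}{L}-13pe^{-\theta^2}.$$
Since $p\ge3$, this is at least a constant times $p/L$ when $C$ is large enough. Some pair $(V,\xi)$ satisfies the same bound. $\square$

**Remark 1.** In Theorem 1, the values of $\sigma$ and $|\xi|$ are fixed in advance, so knowing them does not help in choosing the dictionary. The assumption that $V_e$ is not adapted to $V$ cannot be dropped. If $[V\,|\,V_\perp]$ is orthogonal, then $V_e=\frac12[V\,|\,V_\perp]$ gives $\xi_D=\xi_{LS}$.

**Remark 2.** Lemmas 2 and 3 also have a geometric consequence. Partition $\mathbb R^n$ into simplicial cones using $N$ rays in total. Any estimate of a standard Gaussian vector from the cone containing it has mean square error at least $n/(512\ln(48N/n))$. Counting the cones and applying the rate–distortion bound gives only $n(n/eN)^2$.

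## III. Sufficient conditions for a Gaussian dictionary

In this section $N\ge C_0n$, the orthonormal design $V$ is fixed, and
$$V_e=\gamma G,\qquad\gamma=\lambda/\sqrt{nL},\qquad1/n\le\lambda\le1,$$
where $G$ has independent standard Gaussian entries. We now define $K$ and $W$ from $G$. Thus $\xi_D$ minimizes $\gamma\|\zeta\|_1+\|d-V\zeta\|_K$, and (3), (4) become
$$W'y=\mathbf 1,\quad V_J'y=\gamma s_J,\quad\|G'y\|_\infty\le1,\quad\|V'y\|_\infty\le\gamma.$$
Almost surely $K$ is simplicial. By rotation invariance, Lemma 1 holds for the given $V$ and almost all $G$. Let $\epsilon_\perp=\epsilon-VV'\epsilon$, so that $r=\epsilon_\perp+V\Delta$.

We use three known facts.

(a) With probability at least $1-2e^{-cn}$, $K$ contains the ball of radius $c\sqrt L$ centered at the origin ([11]; see [12, Theorem 1.1]).

(b) The absolute convex hull of $N\ge n$ vectors of length at most $\varrho$ has volume at most that of a ball of radius $C\varrho\sqrt{L/n}$ [11], [13].

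(c) Suppose a norm has mean $\bar m$ and maximum at most $C_1\bar m$ on the unit sphere. On a uniformly distributed subspace of dimension at most $c'n$, it lies between $0.99\,\bar m|\cdot|$ and $1.01\,\bar m|\cdot|$ with probability at least $1-2e^{-c'n}$. Here $c'>0$ depends only on $C_1$. This is the Dvoretzky–Milman theorem [14, Ch. 5].

**Lemma 6.** *For every $\xi$, with probability at least $1-Ce^{-cn}$,*
$$|h|^2\le n/2,\qquad c\le\sqrt L\,|y|\le C,\qquad c\le\sqrt{L/n}\,\|x\|_1\le C.\tag{10}$$

*Proof.* Let $\mathcal E_0$ be the event that all columns of $G$ have length at most $2\sqrt n$. By (2), its complement has probability at most $Ne^{-n/2}\le e^{-cn}$. On $\mathcal E_0$, fact (b), polar integration and Jensen's inequality show that the spherical mean $\bar m$ of $\|\cdot\|_K$ is at least $c/\sqrt L$. On the event in (a), its maximum is at most $C/\sqrt L$.

The span of $V$ and $\epsilon$ has dimension $p+1$ and is independent of $G$. By rotation invariance, (c) applies to it. Comparing $\xi_D$ with $z$ gives
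$$\|r\|_K\le\|\epsilon_\perp\|_K+\gamma\|\Delta\|_1\le\|\epsilon_\perp\|_K+\gamma\sqrt p\,|r|.\tag{11}$$
By (2), $\gamma\sqrt p\le0.01\,\bar m$. Hence $0.98|r|\le1.01|\epsilon_\perp|$, and so $|\Delta|^2\le0.07|\epsilon_\perp|^2$.

Outside an event of probability $Ce^{-cn}$, we also have $0.9n\le|\epsilon_\perp|^2\le1.1n$ and $|V'\epsilon|^2\le0.01n$. The bound on $h$ follows from $|h|\le|\Delta|+|V'\epsilon|$. The identity $\|x\|_1=\|r\|_K=y'r$ gives the bounds on $\|x\|_1$ and the lower bound on $|y|$. The upper bound on $|y|$ follows from (a) and $\|G'y\|_\infty\le1$. $\square$

Decompose $r=\mu y+u$, where $u\perp y$ and $\mu=\|x\|_1/|y|^2$. The first term shrinks each nonzero coordinate of the estimate by $\mu\gamma$. The second acts as additional noise.

**Lemma 7.** *For every $\xi$ there is an event $\mathcal E$ with $\Pr(\mathcal E^c)\le Cn^{-20}$ on which $c_1\lambda\le\mu\gamma\le C\lambda$, where $c_1\in(0,1)$ is absolute, and such that*
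$$E[(v_j'u)^2\,1_{\mathcal E}]\le C/L,\qquad j=1,\dots,p.$$

*Proof.* Fix the indices and signs that specify a pattern. After integrating out the other columns of $G$, the probability of feasibility depends only on $y$. Differentiating $W'y=\mathbf 1$ as in Proposition 1 shows that $W\mapsto y$ has normal Jacobian $|y|^k/|D|$.

On a fibre write $W=y\mathbf 1'/|y|^2+U$, where the columns of $U$ lie in $y^\perp$. Then $u=Ux$. Let $b$ be the projection of $h$ onto $y^\perp$. Condition on values of $y$, $\xi_D$ and $\|x\|_1$ satisfying (10). By (5) and the coarea formula, the density of $(U,x)$ is proportional to
$$D^2\exp\big(-\tfrac12\|U\|_F^2-\tfrac12|Ux+b|^2\big).\tag{12}$$

Put $t=|x|^2$ and $q=Ux/\sqrt t$. Given $x$ and $U(I-xx'/t)$, the determinant is an affine function $A+B'q$. The exponential factor in (12) corresponds to
$$q\sim N\big(q_0,(1+t)^{-1}I_{y^\perp}\big),\qquad q_0=-\sqrt t\,b/(1+t).$$
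The marginal density of $x$ on its simplex is therefore proportional to
$$(1+t)^{-(n-1)/2}\,e^{-|b|^2/(2+2t)}\;E_0\Big[(A+B'q_0)^2+\frac{|B|^2}{1+t}\Big],$$
where $E_0$ refers to a standard Gaussian $U$.

The factor before $E_0$ decreases in $t$, since $|b|^2\le n/2$. Also $|q_0|^2\le n/8$ and $t\le Cn$, so the bracket lies between $cn^{-2}$ and $n$ times $A^2+|B|^2$. The mean $E_0[A^2+|B|^2]=E_0[D^2]$ does not depend on $x$. Each upper tail probability of $t$ is thus at most $Cn^3$ times its value under the uniform law on the simplex.

Under the uniform law, $x/\|x\|_1$ is a vector of $k\ge n/2$ independent standard exponential variables divided by their sum. By Markov's inequality with moments of order 46, outside an event of probability $Cn^{-23}$ their sum is at least $k/2$ and the sum of their squares is at most $3k$. In that case $t\le12\|x\|_1^2/k\le C/L$.

Let $\mathcal E$ be the event that (10) holds and $t\le C/L$. It has the required probability, and (10) gives the bounds on $\mu\gamma$.

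Reweighting a centered Gaussian law by the square of an affine function multiplies the second moment of a linear functional by at most three. So on $\mathcal E$, given the pattern, $y$, $\xi_D$ and $x$, the conditional mean of $(v_j'u)^2$ is at most $2t^2(v_j'b)^2+6t$. From $h=\epsilon-\mu y-u$ and $|v_j'y|\le\gamma$ we get, on $\mathcal E$,
$$|v_j'b|\le|v_j'h|+\gamma|h|/|y|\le|v_j'\epsilon|+|v_j'u|+C.$$
The quantity $S=E[(v_j'u)^21_{\mathcal E}]$ is finite because $b$ is bounded on $\mathcal E$, and it satisfies $S\le C/L+C(1+S)/L^2$. Since $L$ is large, $S\le C/L$. $\square$

**Theorem 2.** *Assume (2) and $N\ge C_0n$. The following statements hold for every $V$ with $V'V=I_p$ and every $\sigma>0$.*

*(i) For a suitable absolute constant $\kappa$, the dictionary $V_e=\kappa G/(L\sqrt n)$ gives $MSE_D<MSE_{LS}$ whenever*
$$|\xi|^2\le p\,\sigma^2(\ln L-C).$$

*(ii) The dictionary $V_e=G/(n\sqrt{nL})$, with $G$ conditioned to have columns of length at most $2\sqrt n$, gives $MSE_D\le(1+C/L)MSE_{LS}$ for every $\xi$.*

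*Proof.* Since $\Delta_j=\mu v_j'y+v_j'u$, Lemma 7 gives
$$E[|\Delta|^21_{\mathcal E}]\le Cp(\lambda^2+1/L).\tag{13}$$
To treat $\mathcal E^c$, let $G_0$ consist of the first $2n$ columns of $G$. Then $\|\epsilon_\perp\|_K\le\sqrt{2n}\,|G_0^+\epsilon_\perp|$. Given $\epsilon$, the variable $|G_0^+\epsilon_\perp|^2$ is distributed as $|\epsilon_\perp|^2/\chi^2_{n+1}$. Hence $E\|\epsilon_\perp\|_K^4\le Cn^2$.

(i) Here $\lambda=\kappa/\sqrt L$, with $\kappa\ge1$ chosen below and $C_0$ large enough that $\lambda\le1$. Comparing $\xi_D$ with $z$ gives $|\Delta|\le2\|z\|_1+\|\epsilon_\perp\|_K/\gamma$. In the stated range $|\xi|\le n$, so $E|\Delta|^4\le Cn^{12}$. By (13) and the Cauchy–Schwarz inequality on $\mathcal E^c$,
$$E|\Delta|^2\le Cp\lambda^2.$$

Put $w=c_1\lambda/2\le1$. The law of $(\alpha_j,\beta_j)$ does not depend on $\xi_j$, so we may study it with $\xi_j=3$. By Lemma 7, for a large enough $\kappa$, the events $\mathcal E$, $\{|v_j'u|\le w\}$ and $\{z_j\ge1\}$ occur together with probability at least $3/4$. Suppose they do. If $(\xi_D)_j>0$, then $\Delta_j=\mu\gamma+v_j'u\ge w$. Otherwise $\Delta_j\ge z_j\ge w$. In both cases $\beta_j\ge\Delta_j\ge w$.

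Taking $\xi_j=-3$ shows in the same way that $\alpha_j\le-w$ with probability at least $3/4$. Hence, for any $\xi_j$,
$$\Pr(\alpha_j\le z_j\le\beta_j)\ge\tfrac12\Pr(|z_j|\le w)\ge w\,\varphi(1)\,e^{-\xi_j^2/2}.$$
By (8) and Jensen's inequality,
$$MSE_D-p\le p\lambda\big(C\lambda-c\,e^{-|\xi|^2/(2p)}\big).$$
This is negative in the stated range.

(ii) Here $\lambda=1/n$, so $\gamma\sqrt p\le1/(4\sqrt n)$. On $\mathcal E_0$ we have $\|r\|_K\ge|r|/(2\sqrt n)$. Inequality (11) then yields $|\Delta|\le|r|\le4\sqrt n\,\|\epsilon_\perp\|_K$ for every $\xi$. Since $\Pr(\mathcal E_0)\ge1/2$, (13) and the Cauchy–Schwarz inequality give $E[\,|\Delta|^2\mid\mathcal E_0]\le Cp/L$. The claim follows from (8). $\square$

## IV. Conclusions

Under white Gaussian noise and assumption (2), a dictionary that must serve all orthonormal designs can lower the threshold $\|\xi\|_2^2/p$ by the factor $\ln\ln(N/n)+O(1)$ for large $N/n$, and by no more. Its best worst-case relative loss against least squares is of order $1/\ln(N/n)$. Gaussian dictionaries attain both rates, so a more careful construction can affect only the constants, which have not been optimized here.

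For ill-conditioned designs, Proposition 2 gives a loss of at least the same order, relative to all but the two largest principal variances of least squares. The lower bounds concern the worst orientation of the design. They leave open what a dictionary can achieve on a special family, such as the Vandermonde matrices considered in [1].
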